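# Maximum Weighted Loss Discrepancy Is All or Nothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum weighted loss discrepancy (MWLD) over all groups can be estimated by sorting. Khani, Raghunathan and Liang, who proved this, asked which other weighting functions and structures allow efficient estimation. We study this question for every family of groups that is closed under recoding the values of the sensitive attributes, and prove an all-or-nothing theorem. If one group in the family has an interaction among a set of attributes, then either the family contains *every* group defined by those attributes, or its MWLD is NP-hard to estimate to constant accuracy. The theorem holds for any fixed number of attributes, and assumes nothing about the description or VC dimension of the family. We also obtain three further results: 1) With two attributes, we determine exactly which families are tractable. 2) With four, there is a tractable structure based on minimum cuts. 3) For every tractable family, MWLD is polynomially equivalent to coarse loss variance. Our reduction starts from Unique Games.

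## 1 Introduction

A predictor with small average loss can still serve some groups badly. Khani, Raghunathan and Liang [14] measure this by

$$\mathrm{MWLD}(w)=\max_g\; w(g)\,\big|\mathbb E[\ell\mid g=1]-\mathbb E[\ell]\big|.$$

For $w(g)=\mathbb E[g]^k$, they show that the maximum over all groups can be found by sorting. They end by asking what other weighting functions can be estimated efficiently, and whether other structures can take the place of sorting.

The question matters because protecting every group defined by the sensitive attributes is statistically expensive. The VC dimension of that family is the number of combinations of attribute values. An auditor would prefer a smaller family that still contains intersectional groups and can still be searched efficiently. Particular candidates, such as conjunctions and halfspaces, are known to be hard [13]. These results leave open whether a better family could be designed.

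We show that it cannot, as long as the family is closed under recoding attribute values. A tractable family that expresses one interaction among some attributes must contain all groups on those attributes (Theorem 1). There are tractable families that need more than sorting (Example 1). However, each tractable family measures, up to polynomial changes of scale, the coarse loss variance of [14] (Corollary 2).

The proof goes through a symmetry principle: in a tractable family, every cyclically symmetric instance has a symmetric optimal group (Proposition 2). The main work is to show that this principle fails whenever a family expresses an interaction but omits a group on the same attributes (Theorem 2).

Our NP-hardness statements use the recently announced proof of the Unique Games Conjecture [16]. Without that result, they hold conditionally on the conjecture. Theorem 2 is combinatorial and does not use it.

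**Setup.** Fix $d\ge1$ and $k\in(0,1]$. An individual has a loss $\ell\in[0,1]$ and sensitive attributes $A=(A_1,\dots,A_d)$ in a finite *grid* $\Omega=\Omega_1\times\dots\times\Omega_d$. Points of the grid are *cells*, and $T=|\Omega|$. For $S\subseteq[d]$, we write $a_S$ for the coordinates of a cell $a$ in $S$. A *group* is a function $g:\Omega\to\{0,1\}$. A *score* is a function $m:\Omega\to\mathbb Q$, and $\langle m,g\rangle=\sum_a m(a)g(a)$. Let $\mu=\mathbb E[\ell]$.

## 2 Families of Groups and Their Interactions

**Definition 1 (Family).** A *recoding* of $g$ is a function $a\mapsto g(\phi_1(a_1),\dots,\phi_d(a_d))$, where the $\phi_i:\Omega_i'\to\Omega_i$ are arbitrary maps. A *family* $\mathcal G$ is a nonempty collection of groups, on grids of all sizes, that is closed under recoding.

We give weight $\mathbb E[g]^k$ to members of $\mathcal G$ and weight zero to other groups. The resulting discrepancy is

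$$\mathrm{MWLD}_k(\mathcal G)=\max_{g\in\mathcal G}\frac{\big|\mathbb E[g\,(\ell-\mu)]\big|}{\mathbb E[g]^{1-k}},\tag{1}$$

where groups of mass zero contribute zero. Let $\mathcal G_S$ be the family of all groups that depend only on $a_S$. With $k=1/2$, it gives the coarse weighting function of [14]. With $k=1$ and a general family, (1) uses the subgroup fairness weighting of [13].

**Definition 2 (Interaction).** A group $g$ has an *interaction on* a nonempty set $S\subseteq[d]$ if there are cells $a,a'$ with

$$\sum_{B\subseteq S}(-1)^{|B|}\,g(a_B,a'_{[d]\setminus B})\neq0 .$$

Let $\mathcal I(\mathcal G)$ be the collection of sets on which some member of $\mathcal G$ has an interaction.

**Model class interpretation.** Closure under recoding says that attribute values, such as postal codes or occupations, are only names. It holds for every model class whose first step assigns freely chosen parameters to each value. Examples are conjunctions $\prod_i\mathbb 1[a_i\in V_i]$, halfspaces on one-hot encodings, and any fixed network applied to learned embeddings. It also holds for classes with feature crosses, such as all groups $f(a_1,a_2)\,f'(a_2,a_3)$.

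**Intersectional interpretation.** A group has no interaction on $S$ exactly when it is a sum of functions that each ignore some attribute in $S$. Any conjunction of nontrivial conditions, one for each attribute in $S$, has an interaction on $S$.

## 3 Estimating MWLD over a Family

Call $\mathcal G$ *tractable* if, for each fixed $\epsilon>0$, a randomized algorithm with sample access estimates (1) within $\epsilon$, with probability at least $2/3$, in time $\mathrm{poly}(T)$. Our main result rules out even this weak guarantee.

**Theorem 1.** *Let $\mathcal G$ be any family and let $S\in\mathcal I(\mathcal G)$. If $\mathcal G_S\not\subseteq\mathcal G$, then for some constant $\epsilon>0$ it is NP-hard to approximate $\mathrm{MWLD}_k(\mathcal G)$ within additive error $\epsilon$. This holds for zero-one losses and explicitly given distributions. In particular, $\mathcal G$ is not tractable unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

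We outline the proof in Section 4.1 and give it in full in Appendices A–D. It also shows hardness of approximating $\max_{g\in\mathcal G}\langle m,g\rangle$ for $\|m\|_1\le1$. So proper agnostic learning of $\mathcal G$ is hard, as is estimating the weighted edit distance to $\mathcal G$.

In the other direction, optimizing scores is enough for estimation.

**Proposition 1.** *Suppose a maximizer of $\langle m,g\rangle$ over $\mathcal G$ can be found in polynomial time. Then $\mathrm{MWLD}_k(\mathcal G)$ can be estimated within $\epsilon$, with probability $1-\delta$, in time $\mathrm{poly}(T,1/\epsilon,\log(1/\delta))$.*

*Proof.* Map each group to $(\alpha,s)=(\mathbb E[g],\mathbb E[g(\ell-\mu)])$. On the region $|s|\le\alpha\le1$, the function $|s|/\alpha^{1-k}$ has convex sublevel sets. It changes by $O(\eta^k)$ when its argument moves by $\eta$, because it is at most $\alpha^k$ and its gradient is $O(\alpha^{k-1})$.

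By Hoeffding's inequality and a union bound, $O((T+\log(1/\delta))/\eta^2)$ samples estimate all these points within $\eta$. Optimize over the empirical points in $O(1/\eta)$ evenly spaced directions. Each direction is a score. The convex hull of the maximizers is within $O(\eta)$ of every empirical point, so the best maximizer gives an estimate with error $O(\eta^k)$. ∎

For $\mathcal G_S$, a score is maximized by keeping each value of $a_S$ whose total score is positive. Finite unions of such families are therefore tractable. With two attributes, nothing else is.

**Corollary 1.** *Let $d=2$ and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. A family is tractable if and only if it contains all groups or each of its groups depends on at most one attribute.*

*Proof.* If $\{1,2\}\in\mathcal I(\mathcal G)$, apply Theorem 1 and Proposition 1. Otherwise each member has the form $f(a_1)+f'(a_2)$. It takes at most two values, so $f$ or $f'$ is constant. By recoding, $\mathcal G$ is then a union of some of $\mathcal G_{\{1\}}$, $\mathcal G_{\{2\}}$ and the two constant families. ∎

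With more attributes, other structures appear.

**Example 1 (Minimum cuts).** Let $d=4$. Choose any colorings $u(a_1),v(a_2)\in\{0,1\}$. Separately for each pair $(a_1,a_2)$, let the group be any function of $a_3$ if $u=v=1$, any function of $a_4$ if $u=v=0$, and zero otherwise. These groups form a family. For given colorings, the best score is

$$\sum_{a_1,a_2} c(a_1,a_2)\,u(a_1)v(a_2)+c'(a_1,a_2)\,(1-u(a_1))(1-v(a_2)),$$

with easily computed $c,c'\ge0$. All quadratic coefficients are nonnegative, so one minimum cut finds the best colorings. By Proposition 1, the family is tractable.

## 4 A Closer Look at Tractable Families

### 4.1 Symmetry and Tractability

**Definition 3.** A family *breaks symmetry* if there are a prime $p$, a grid with an action of $\mathbb Z_p$ on each $\Omega_i$, and an invariant score $m$, such that no maximizer of $\langle m,g\rangle$ over the family is invariant.

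**Proposition 2.** *If $\mathcal G$ breaks symmetry, then approximating $\max_{g\in\mathcal G}\langle m,g\rangle$ for $\|m\|_1\le1$, within some constant additive error, is NP-hard.*

*Proof sketch.* On some orbit of cells, every optimal group displays a nonconstant pattern. The rotation of this pattern encodes an element of $\mathbb Z_p$. Gluing copies of the instance along these cells encodes equations $x_u-x_v=c$. See Appendix A.

**Theorem 2.** *If $S\in\mathcal I(\mathcal G)$ and $\mathcal G_S\not\subseteq\mathcal G$, then $\mathcal G$ breaks symmetry.*

*Proof sketch.* The difficulty is that a family may have free parameters attached to tuples of attribute values. It can use them to satisfy constraints one at a time, which defeats ordinary gadgets.

We choose a maximal collection of attribute sets whose free parameters interact with one another. Since the family omits a group, this collection has two incomparable members $L$ and $R$. Maximality forces the matrices describing their interaction to have bounded dimension (Appendix B). From this we build a symmetric gadget in which every optimum selects one of $p$ coordinates (Appendix C).

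We then embed the gadget in a grid. A symmetric optimal group must let the selected coordinate vary with the attribute values. Along one of two attributes, it takes at least $\sqrt p$ values. For large $p$ this yields free parameters on a strict superset of $L$ or $R$, contradicting maximality (Appendix D).

### 4.2 Connection to Coarse Loss Variance

The coarse loss variance of a set of attributes $S$ is $\mathrm{Var}[\mathbb E[\ell\mid A_S]]$. It was introduced in [14] as a proxy for one weighting function. Theorem 1 makes it a proxy for every tractable family.

**Corollary 2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Let $\mathcal G$ be a tractable family with a nonconstant member, and let $V=\max_{S\in\mathcal I(\mathcal G)}\mathrm{Var}[\mathbb E[\ell\mid A_S]]$. For every distribution,*

$$\max_{S\in\mathcal I(\mathcal G)}\mathrm{MWLD}_1(\mathcal G_S)\le\mathrm{MWLD}_1(\mathcal G)\le3^d\max_{S\in\mathcal I(\mathcal G)}\mathrm{MWLD}_1(\mathcal G_S),\tag{2}$$

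$$V/2\le\mathrm{MWLD}_k(\mathcal G)\le\big(3^d\sqrt V\big)^k.\tag{3}$$

*Proof.* The first inequality follows from Theorem 1. For the second, fix a cell $a'$ and use Möbius inversion:

$$g(a)=\sum_{S\subseteq[d]}\sum_{B\subseteq S}(-1)^{|S\setminus B|}\,g(a_B,a'_{[d]\setminus B}).$$

The inner sum vanishes for nonempty $S\notin\mathcal I(\mathcal G)$. Thus $g$ is a signed sum of at most $3^d$ groups from the families in (2).

For (3), let $D=\mathbb E[\ell\mid A_S]-\mu$. Then $\mathrm{MWLD}_1(\mathcal G_S)=\frac12\mathbb E|D|$ and $\mathbb E D^2\le\mathbb E|D|\le\sqrt{\mathbb E D^2}$. Finally, $\mathrm{MWLD}_1\le\mathrm{MWLD}_k\le\mathrm{MWLD}_1^k$, since masses and loss differences are at most one. ∎

## 5 Related Work

**Auditing and agnostic learning.** Kearns et al. [13] relate subgroup auditing to weak agnostic learning. This transfers hardness for particular classes, such as that proved in [8]. Hsu, Huang and Juba [10] study auditing under specific distributions. The closest classification in learning is by ten Cate [19], who determines the complexity of empirical risk minimization for formulas over each finite set of Boolean connectives. There, the number of binary attributes grows. Here, the number of attributes is fixed, their domains grow, and the family need not have a finite description.

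**Edge modification.** General hardness theorems for deleting edges to avoid forbidden subgraphs are due to Alon, Shapira and Sudakov [2], with hypergraph versions in [9]. Our setting is weighted and partite, and allows changes in both directions. For conjunctions of two attributes, $\mathrm{MWLD}_1$ is a cut norm. Alon and Naor [1] prove it hard to approximate and also give a constant-factor algorithm. So Theorem 1 cannot in general be strengthened to exclude constant-factor approximations.

**Constraint satisfaction.** Thapper and Živný [20] classify finite-valued constraint satisfaction problems over finite domains, and Raghavendra [17] determines their approximability. Bodirsky, Semanišinová and Lutz [5] give hardness and tractability conditions for infinite domains with oligomorphic automorphism groups. Our families need not arise from either kind of domain.

Several ideas in our proof come from this area. Definition 3 adapts cyclic polymorphisms [3] and their fractional and pseudo-cyclic versions [4, 6]. Lexicographic scores and long codes are standard gadget techniques, and the limit matrix in Appendix C is the model-theoretic construction of an existentially closed structure. Our additional step is to reduce an arbitrary family to a matrix problem of bounded dimension, and then lift the gadget back. It uses exchangeable arrays [12], which also underlie the high-arity learning theory of [7].

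## 6 Conclusion

A tractable family closed under recoding must contain all groups on each set of attributes where it has an interaction. Other algorithmic structures exist, but (2) and (3) show that they reveal little beyond coarse loss variance.

For $d\ge3$, our theorem gives a necessary condition rather than an exact list of tractable families. Is every family that never breaks symmetry tractable? Our proof also gives no explicit value for the constant $\epsilon$, which depends on the family and on $k$.

## A From Broken Symmetry to Hardness

Throughout the appendices we use *lexicographic combination*. If $\theta$ and $\theta'$ take finitely many values and $C$ is large, then the maximizers of $C\theta+\theta'$ are the maximizers of $\theta'$ among those of $\theta$.

Our source of hardness is the following theorem of [15], combined with [16]. Fix $p\ge2$, $\rho\in(0,1)$ and $\zeta>0$, and consider weighted systems of equations $x_u-x_v=c$ over $\mathbb Z_p$. It is NP-hard to distinguish systems of value at least $\rho+(1-\rho)/p-\zeta$ from systems of value at most

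$$p\,\mathbb P[Z\ge t,\ Z'\ge t]+\zeta .$$

Here $Z,Z'$ are $\rho$-correlated standard Gaussians and $\mathbb P[Z\ge t]=1/p$. As $\rho\to1$, the displayed value is $1-\Theta_p(\sqrt{1-\rho})+\zeta$. Hence:

**Fact 1.** *For all $p$ and $C$ there is $\epsilon>0$ for which it is NP-hard to distinguish systems where some assignment violates weight at most $\epsilon$ from systems where every assignment violates weight at least $C\epsilon$.*

**Proof of Proposition 2.** Take the score from Definition 3. Combine it lexicographically with the sum of $g$ over each orbit of cells, and clear denominators. This gives an invariant integer score $m_0$ whose maximizers are non-invariant and all have the same orbit sums.

So there are an orbit $e_t=t\cdot e_0$, $t\in\mathbb Z_p$, and an integer $0<\kappa<p$ such that every maximizer satisfies

$$\sum_t g(e_t)=\kappa.\tag{4}$$

Let $g^*$ be a maximizer and $v^*$ its score. Let $J$ be the set of attributes whose coordinate in $e_0$ is moved by the action. For $i\in J$, the $p$ values $(e_t)_i$ are distinct because $p$ is prime.

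Given a system of equations, build a new grid. For $i\notin J$, create one global value representing $(e_0)_i$. For $i\in J$, create values $(u,t)$ for every variable $u$ and $t\in\mathbb Z_p$. Let $e_{u,t}$ be the cell with coordinate $(u,t)$ in each attribute of $J$ and the global values elsewhere.

For each equation $x_u-x_v=c$, insert $p+1$ copies of $m_0$:

- In the base copy, identify $e_t$ with $e_{u,t}$ for all $t$.
- In the copy indexed by $t$, do the same, except that $e_t$ is identified with $e_{v,t+c}$.

All other attribute values in a copy are fresh. Let $m$ be the sum of the copies, averaged over equations. Then $\|m\|_1\le C_0:=(p+1)\|m_0\|_1$.

*Completeness.* Given an assignment $x$, recode $(u,t)$ as $(e_{t+x_u})_i$. In a copy for the equation $x_u-x_v=c$, recode the fresh copy of a value $z$ as $x_u\cdot z$. Recode global values as the values they represent. Pulling back $g^*$ gives a member of $\mathcal G$. On every copy for a satisfied equation it is a shift of $g^*$, and so is optimal. If $x$ violates weight at most $\epsilon$, the score is at least $(p+1)v^*-C_0\epsilon$.

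*Soundness.* Let $g\in\mathcal G$ and $b_u(t)=g(e_{u,t})$. The restriction of $g$ to each copy belongs to $\mathcal G$. If all copies for an equation are optimal, then (4) shows that $b_u$ is nonconstant and $b_v(t+c)=b_u(t)$ for all $t$.

Choose a representative $\beta$ of each shift class of nonconstant patterns. Define $x_u$ as the unique shift with $b_u(t)=\beta(t+x_u)$, or arbitrarily if $b_u$ is constant. Every equation whose copies are all optimal is then satisfied. Each violated equation therefore loses at least one unit of score.

Apply Fact 1 with $C=2C_0$ and divide $m$ by $C_0$. The two cases differ by at least $\epsilon$. ∎

In the completeness case, the group we constructed is a recoding of the nonconstant group $g^*$. We use this next.

**Proof of Theorem 1, given Theorem 2.** If $k=1$, first add the complements of all groups to $\mathcal G$. This does not change (1). The enlarged family still omits a member of $\mathcal G_S$: if $h\in\mathcal G_S\setminus\mathcal G$, it omits any group that has both $h$ and $1-h$ as recodings.

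By Theorem 2, the construction above applies. Write its score as $m=m^+-m^-$, with $m^\pm\ge0$ and $\|m\|_1\le1$. Add two values to each attribute, forming new cells $c_1$ and $c_0$. For a small constant $\eta$, define a distribution as follows:

- Cell $c_1$ has mass $1/3$ with loss one.
- Each old cell $a$ has mass $\eta\,m^+(a)/k$ with loss one, and mass $\eta\,m^-(a)/(3/2-k)$ with loss zero.
- Cell $c_0$ has the remaining mass, with loss zero.

Then $\mu=1/3+O(\eta)$, and $\mu$ is known. Suppose $g(c_1)=1$ and $g(c_0)=0$. Put $P=\langle m^+,g\rangle/k$ and $Q=\langle m^-,g\rangle/(3/2-k)$. The weighted discrepancy of $g$ is

$$\frac{(1-\mu)(1/3+\eta P)-\mu\eta Q}{(1/3+\eta P+\eta Q)^{1-k}}=(1-\mu)\,3^{-k}\big(1+3\eta\langle m,g\rangle\big)+O(\eta^2),\tag{5}$$

with an implied constant depending only on $k$.

Groups with $g(c_1)=g(c_0)$ have discrepancy $O(\eta^k)$. Groups with $g(c_1)=0$ and $g(c_0)=1$ have discrepancy $(2^k/3)3^{-k}+O(\eta)$. For $k<1$ and small $\eta$, this is smaller than (5). For $k=1$, such a group can be replaced by its complement.

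The completeness group extends to one with $g(c_1)=1$ and $g(c_0)=0$, because $g^*$ takes both values. For $\eta$ small enough, (5) therefore turns the constant gap in scores into a constant gap in MWLD. If $k$ is irrational, round the constants to a sufficiently fine fixed precision. An estimator could be run on samples from this explicit distribution, which gives the last claim. ∎

## B Templates and Maximal Interactions

We now prove Theorem 2. Restrict to grids in which each attribute outside $S$ has a single value. We may then assume that $S=[d]$ and that $\mathcal G$ does not contain all groups.

Let $\mathcal C$ be a collection of nonempty subsets of $[d]$, with a finite alphabet $U_B$ for each $B\in\mathcal C$. Put $U=\prod_BU_B$. *Tables* on $[N]^d$ are maps $\xi_B:[N]^B\to U_B$, and we write $\xi(a)=(\xi_B(a_B))_{B\in\mathcal C}$.

Let $\mathcal H$ be a recoding-closed collection of functions from grids to a finite set $\Sigma$. A map $\Psi:U\to\Sigma$ is a *template* of $\mathcal H$ if $a\mapsto\Psi(\xi(a))$ belongs to $\mathcal H$ for all $N$ and all tables.

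The next lemma says that on large random tables, no member can outperform the best template.

**Lemma 1.** *Let $\varphi:U\times\Sigma\to\mathbb R$. Suppose that for every $N$, given uniformly random tables $\xi$ on $[N]^d$, one can choose $g\in\mathcal H$ so that*

$$\mathbb E\Big[N^{-d}\sum_a\varphi(\xi(a),g(a))\Big]\ge c.$$

*Then some template $\Psi$ has $\mathbb E_{u\in U}\,\varphi(u,\Psi(u))\ge c$.*

*Proof.* For each attribute, sample infinitely many values from $[N]$ independently and uniformly, and read $(\xi,g)$ on the resulting grid. Take a weak subsequential limit as $N\to\infty$. This gives a random array $(\xi(a),g(a))_{a\in\mathbb N^d}$ with four properties:

- Its law is invariant under separate permutations of the $d$ indices.
- The table entries $\xi_B(a_B)$ are independent and uniform.
- Almost surely, every finite restriction of $g$ belongs to $\mathcal H$.
- $\mathbb E\,\varphi(\xi(a),g(a))\ge c$.

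The Aldous–Hoover theorem [12] says that an array with the first property has the law of $f((Z_{B,a_B})_{B\subseteq[d]})$, for a measurable $f$ and independent uniform variables $Z_{B,a_B}\in[0,1]$.

Two cells that agree exactly on $B$ have the same $\xi_B$. They are also conditionally independent given the variables indexed by subsets of $B$. So $\xi_B$ is almost surely a function of those variables.

We claim that $\xi_B$ is independent of the variables indexed by *proper* subsets of $B$. Let $h:U_B\to\mathbb R$ have mean zero. For $i\in B$, let $b_i$ be a $[-1,1]$-valued function of the variables indexed by subsets of $B\setminus\{i\}$. Averaging over $a_B\in[n]^B$ gives

$$\Big|\mathbb E\Big[h(\xi_B)\prod_ib_i\Big]\Big|\le\mathbb E\max_{(\beta_i)}\Big|n^{-|B|}\sum_{a_B}h(\xi_B(a_B))\prod_i\beta_i(a_{B\setminus\{i\}})\Big|,$$

where the $\beta_i$ range over sign functions. There are $2^{|B|n^{|B|-1}}$ choices, so Hoeffding's inequality bounds the right side by $O(n^{-1/2})$. The left side is therefore zero. Such products generate the relevant $\sigma$-algebra, which proves the claim.

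We can thus generate the array in increasing order of $|B|$ as follows. For $B\in\mathcal C$, first draw $\xi_B(a_B)$ uniformly. Then draw $Z_{B,a_B}$ from its conditional law given $\xi_B(a_B)$ and the variables below it, using a fresh uniform variable $W_{B,a_B}$. For $B\notin\mathcal C$, put $Z_{B,a_B}=W_{B,a_B}$. Writing $W(a)=(W_{B,a_B})_B$, we obtain

$$g(a)=\Psi_{W(a)}(\xi(a)),$$

where $W$ is independent of $\xi$ and $\omega\mapsto\Psi_\omega\in\Sigma^U$ is measurable.

Since $\Sigma^U$ is finite, some $\Psi$ with $\mathbb E_u\varphi(u,\Psi(u))\ge c$ is attained on a set $E$ of positive measure. Fix $N$. By the Lebesgue density theorem, $E$ has density greater than $1-N^{-d}$ in some box $\prod_BI_B$. Condition on $W_{B,a_B}\in I_B$ for all $B$ and all $a\in[N]^d$. By a union bound, with positive probability $W(a)\in E$ for every such $a$.

Independently, each choice of tables on $[N]^d$ has positive probability. So $\Psi(\xi(\cdot))\in\mathcal H$ for all tables. ∎

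Now take sign alphabets, and write $\sigma$ for sign vectors and sign tables. Let $\Sigma_{\mathcal C}$ be the set of functions $h:\{\pm1\}^{\mathcal C}\to\{0,1\}$, and define

$$\lambda(h)=\sum_\sigma h(\sigma)\prod_{B\in\mathcal C}\sigma_B .$$

Call $\mathcal C$ *active* if $\mathcal G$ has a template $h\in\Sigma_{\mathcal C}$ with $\lambda(h)\neq0$.

The collection of all singletons is active, because $[d]\in\mathcal I(\mathcal G)$. A nonempty subcollection of an active collection is active: fix the other signs suitably. Among active collections covering $[d]$, choose $\mathcal C$ with the largest downward closure. Keep only its maximal members.

If $\mathcal C=\{[d]\}$, then $\mathcal G$ contains all groups, which we have excluded. So $\mathcal C$ has two incomparable members $L$ and $R$. We fix $\mathcal C,L,R$ from now on.

For $B,B'\subseteq[d]$, let $\mathcal M(B,B')$ consist of the finite matrices $M$ over $\Sigma_{\mathcal C}$ such that

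$$a\mapsto M\big(x(a_B),y(a_{B'})\big)\big(\sigma(a)\big)\tag{6}$$

belongs to $\mathcal G$ for all $N$, all maps $x,y$ into the rows and columns, and all sign tables $\sigma$. This class is closed under recoding rows and columns. Write $\lambda M$ for the entrywise image of $M$.

**Lemma 2.** *If $B\cup B'$ lies in no member of $\mathcal C$, then there is $v$ with the following property. For every $M\in\mathcal M(B,B')$ with $n\ge2$ columns, $\lambda M$ has at most $n^v$ distinct rows.*

*Proof.* We use Natarajan's lemma [18]. A set of columns is shattered if one can assign two distinct values to each so that every combination occurs in some row. Over an alphabet of size $q$, if no more than $D$ columns are shattered, there are at most $(nq^2)^D$ distinct rows.

If the conclusion fails, arbitrarily large sets are shattered. Since $\lambda$ has finite range, the pigeonhole principle gives $\alpha>\beta$ such that every $\{\alpha,\beta\}$-matrix equals $\lambda M$ for some $M\in\mathcal M(B,B')$.

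Take random sign tables $\sigma$ for $\mathcal C$, and an independent sign table $\tau$ for $B\cup B'$. Using only $\tau$, choose $M$ so that $\lambda M(a_B,a_{B'})$ is $\alpha$ when $\tau(a_{B\cup B'})=1$ and $\beta$ otherwise. The group $g$ in (6) then satisfies

$$\mathbb E\Big[g(a)\,\tau(a_{B\cup B'})\prod_{B''\in\mathcal C}\sigma_{B''}(a_{B''})\Big]=2^{-|\mathcal C|-1}(\alpha-\beta)>0 .$$

By Lemma 1, $\mathcal C\cup\{B\cup B'\}$ is active. This contradicts the choice of $\mathcal C$. ∎

## C A Gadget That Selects a Coordinate

Let $\mathcal M=\mathcal M(L,R)$. It has three properties:

- It satisfies the bound of Lemma 2.
- Some member has an entry with $\lambda\neq0$, because $\mathcal C$ is active.
- We can negate $\lambda$ on any one row or column of a member and stay in $\mathcal M$, by reversing $\sigma_L$ or $\sigma_R$ there.

Let $F=\{0,1\}^{\mathbb Z_p}$, with shifts $(t\cdot f)(r)=f(r-t)$. Consider matrices whose rows include $F\times P$ and whose columns include $F\times Q$, for finite sets $P,Q$. Shifts act on the $F$ coordinate and fix all other rows and columns. Let $M[f,f']$ be the block of $\lambda M$ on rows $\{f\}\times P$ and columns $\{f'\}\times Q$. A *linear score* of $M$ is a rational linear function of the bits $M(x,y)(\sigma)$.

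**Lemma 3.** *There are finite sets $P,Q$ with the following property. For every prime $p$, there are finite sets $X\supseteq F\times P$ and $Y\supseteq F\times Q$ and a shift-invariant linear score $m$ on $X\times Y$ matrices, such that every maximizer $M\in\mathcal M$ has a unique $\rho\in\mathbb Z_p$ with*

$$M[f,0]=M[0,0]\iff M[0,f]=M[0,0]\iff f(\rho)=0\qquad\text{for all }f\in F.\tag{7}$$

*Proof.* **Step 1: a limit matrix.** We build an increasing sequence of members of $\mathcal M$, starting with one that has an entry with $\lambda\ne0$. A *task* specifies a finite set $K$ of existing rows and columns, and an extension of the submatrix on $K$ by finitely many new rows and columns. To process a task, extend the current matrix within $\mathcal M$ so as to realize it, if this is possible. Schedule the countably many tasks so that each is processed.

The union $\mathbf M$ has the following properties.

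- **(E1)** Every finite submatrix, with repetitions allowed, belongs to $\mathcal M$.
- **(E2)** For each finite $K$ and each $n$ there is a finite $K'\supseteq K$ as follows. Suppose $M\in\mathcal M$ agrees with $\mathbf M$ on $K'$ and has at most $n$ further rows and columns. Then its restriction to $K$ and these further rows and columns occurs in $\mathbf M$, with $K$ in place.
- **(E3)** Negating a row or column of a finite submatrix of $\lambda\mathbf M$ gives another such submatrix.

For (E2), take $K'$ to be a stage by which the finitely many relevant tasks have been processed. Then $M$ shows that its task was realizable when processed. For (E3), the task of adding a negated copy of a row or column is always realizable.

**Step 2: a switch.** Let $\alpha=\max|\lambda\mathbf M|>0$. A *demand* prescribes $\alpha$ or $-\alpha$ at some positions of a finite matrix. It is *met* if some submatrix of $\lambda\mathbf M$ has these values. By Lemma 2, some demand is not met. Take a minimal one, on a matrix $P\times Q$.

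By (E3), demands confined to one row or one column are met. So our demand has positions $e_1,e_2$ that differ in both row and column.

A *tuple* $s$ is a choice of rows of $\mathbf M$ indexed by $P$ and columns indexed by $Q$. Let $s|t$ be the tuple with the rows of $s$ and the columns of $t$. Let $[s]$ be the $P\times Q$ submatrix of $\lambda\mathbf M$ given by $s$. For a demanded position $e$, let $z_e(s)\le\alpha$ be the entry of $[s]$ at $e$ times the demanded sign.

Consider the tuples that meet all demands other than $e_1,e_2$. By minimality, some have $z_{e_1}=\alpha$ and some have $z_{e_2}=\alpha$, but none have both. Hence, for some rational $\kappa>0$, the maximum of $z_{e_1}+\kappa z_{e_2}$ over them is attained at two different values of $z_{e_1}$. For large $C$, put

$$\Phi(s)=C\sum_{e\ne e_1,e_2}z_e(s)+z_{e_1}(s)+\kappa z_{e_2}(s).$$

Call $s$ *optimal* if it maximizes $\Phi$, and call $z_{e_1}(s)$ its *state*. Optimal tuples have at least two states.

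Two optimal tuples with the same columns have the same state. Otherwise one has larger $z_{e_1}$ and the other has larger $z_{e_2}$. Replacing the row of $e_2$ in the first by that of the second would increase $\Phi$. The same argument applies to tuples with the same rows. Therefore:

$$\text{if }s,\ t\text{ and }s|t\text{ are optimal, then }s\text{ and }t\text{ have the same state.}\tag{8}$$

**Step 3: exactly two states.** A *reward* is a rational linear function of the bits of $\mathbf M$ on a tuple together with a fixed finite set $K$ of rows and columns. A *face* is the set of tuples maximizing a reward. By lexicographic combination, maximizing a reward within a face gives a face.

Let $c_0<c_1$ be the two smallest states of optimal tuples, and let $t$ be optimal with state $c_1$. Among optimal tuples $s$, the reward $\Phi(s|t)$ attains its maximum only in state $c_1$, by (8). Subtract the positive multiple of the state that ties the best values in states $c_0$ and $c_1$. All larger states are then strictly worse. This gives a face $Z=Z_0\cup Z_1$ of optimal tuples with exactly two states.

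We can now *refine* $Z$ by any reward. Add the multiple of the state that ties its maxima on $Z_0$ and $Z_1$, and maximize within $Z$. Each $Z_b$ is replaced by the maximizers of the reward within it, and both remain nonempty.

**Step 4: making each state homogeneous.** The *type* of $s$ over a finite set $K$ is the set of tuples that, together with $K$, give the same submatrix of $\mathbf M$ as $s$. Call a set of tuples *homogeneous* if $[t|t']$ is the same for all $t,t'$ in it.

We claim that every type $\mathcal T$, say of $s$ over $K$, contains a homogeneous type over some finite $K'\supseteq K$.

Suppose not. Start with $2^n$ copies $x_1,x_2,\dots$ of the rows of $s$, and $n$ copies $y_1,\dots,y_n$ of its columns. Call a pair $(x_i,y_j)$ *intact* if it forms a tuple in $\mathcal T$, and *marked* if its block of $\lambda\mathbf M$ differs from $[s]$. Initially all pairs are intact.

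We can mark any intact pair without changing the status of another. Let $K'$ consist of $K$ and all rows and columns currently listed. The type of $(x_i,y_j)$ over $K'$ is not homogeneous, so it contains $t,t'$ with $[t|t']\ne[s]$. Replace $x_i$ by the rows of $t$, and $y_j$ by the columns of $t'$. Their entries against $K'$ are unchanged, so every other pair keeps its status.

In this way, give the $2^n$ row tuples all possible patterns of marks. By (E1) and Lemma 2, $2^n\le(n|Q|)^{v|P|}$. This is false for large $n$, proving the claim.

Now take $K$ to contain the rows and columns used to define $Z$. The type over $K$ of any member of $Z_0$ lies in $Z_0$. Choose a homogeneous type inside it, and refine $Z$ by rewarding bitwise agreement with that type. This makes $Z_0$ homogeneous. Repeat for $Z_1$. The second refinement can shrink $Z_0$, but keeps it nonempty and homogeneous.

Let $\theta$ be the final reward, and let $K$ now denote its fixed rows and columns.

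**Step 5: selecting a coordinate.** Put $J(s,t)=-\Phi(s|t)-\Phi(t|s)$. If $s,t\in Z$ have the same state, homogeneity gives $J(s,t)=J_0:=-2\max\Phi$. If their states differ, (8) gives $J(s,t)>J_0$. Choose $s^0\in Z_0$ and $s^1\in Z_1$ maximizing $J$, with value $J_1>J_0$.

Take one variable tuple $s_f$ for each $f\in F$, on rows $\{f\}\times P$ and columns $\{f\}\times Q$. Add the fixed rows and columns $K'$ given by (E2). This defines $X$ and $Y$. Let $m$ be the lexicographic combination, in this order, of:

1. bitwise agreement with $\mathbf M$ on $K'$;
2. $\sum_f\theta(s_f)$;
3. the sum of $J(s_f,s_{f'})+J(s_{f'},s_{f''})+J(s_{f''},s_f)$ over all triples for which $f(r),f'(r),f''(r)$ are not all equal at any $r$.

Up to an additive constant this is a linear score, and it is shift-invariant.

Setting $s_f=s^{f(0)}$ maximizes the first two parts and gives every triple the value $J_0+2J_1$. By (E2), the tuples of any maximizer can be realized jointly in $\mathbf M$ over $K$. They must all lie in $Z$. No triple can then exceed $J_0+2J_1$, since two of its tuples share a state. So every triple attains this value, and contains both states.

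The state of $s_f$ is thus a Boolean function of $f$ that sends coordinatewise not-all-equal triples to not-all-equal triples. By Arrow's theorem, in the form of [11], every such function is $f(\rho)$ or $1-f(\rho)$ for some $\rho$. Hence $s_f$ and $s_0$ have the same state exactly when $f(\rho)=0$.

Homogeneity and (8) now give (7). Condition (7) determines $\rho$, and $P,Q$ do not depend on $p$. ∎

## D Proof of Theorem 2

Suppose $\mathcal G$ does not break symmetry. Choose $i\in L\setminus R$ and $j\in R\setminus L$. Let $p$ be a large prime, take $X,Y,m$ from Lemma 3, and let $v^*$ be the maximum score over $\mathcal M$. Write $m(x,y,\sigma)$ for the coefficient of the bit $M(x,y)(\sigma)$.

**A symmetric instance.** Use the alphabets $U_L=X\times\{\pm1\}$, $U_R=Y\times\{\pm1\}$, and $\{\pm1\}$ for the other members of $\mathcal C$. Elements of $U$ are triples $(x,y,\sigma)$. Draw uniformly random tables on $[N]^d$.

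Enlarge the grid by attaching a *frame* $r\in\mathbb Z_p$ to the value of attribute $i$, and a frame $r'\in\mathbb Z_p$ to the value of attribute $j$. Give the cell $(a,r,r')$ the score

$$m\big(r\cdot x(a_L),\ r'\cdot y(a_R),\ \sigma(a)\big).$$

This score is invariant under adding one to both frames.

Let $M^*\in\mathcal M$ be a maximizer of $m$. Since $i\in L$ and $j\in R$, the group

$$(a,r,r')\mapsto M^*\big(r\cdot x(a_L),\ r'\cdot y(a_R)\big)\big(\sigma(a)\big)$$

has the form (6) on the enlarged grid, and so belongs to $\mathcal G$. Its expected score is $N^dp^2v^*/|U|$. By assumption, for each choice of tables some *invariant* member of $\mathcal G$ does at least as well.

**Extracting a template.** Regard invariant members of $\mathcal G$ on enlarged grids as functions of $a$ with values in $\{0,1\}^{\mathbb Z_p\times\mathbb Z_p}$. These functions form a recoding-closed collection. Lemma 1 gives a template $\Psi=(\Psi_{r,r'})$ of this collection with

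$$\Psi_{r+1,r'+1}=\Psi_{r,r'},\qquad\sum_{r,r'}\sum_{x,y,\sigma}m(r\cdot x,r'\cdot y,\sigma)\,\Psi_{r,r'}(x,y,\sigma)\ge p^2v^*.\tag{9}$$

Define

$$M_{r,r'}(x,y)(\sigma)=\Psi_{r,r'}\big((-r)\cdot x,\ (-r')\cdot y,\ \sigma\big).$$

Fixing the frames shows that $M_{r,r'}\in\mathcal M$. By (9), the scores of these $p^2$ matrices sum to at least $p^2v^*$. So each is a maximizer, and selects a coordinate $\rho(r,r')$ as in (7).

**One frame selects many coordinates.** The invariance in (9) gives $M_{r+1,r'+1}(x,y)=M_{r,r'}((-1)\cdot x,(-1)\cdot y)$. Hence

$$\rho(r+1,r'+1)=\rho(r,r')+1.$$

In particular, $\rho(0,t)-\rho(-t,0)=t$ for every $t\in\mathbb Z_p$. So one of the functions $\rho(0,\cdot)$ and $\rho(\cdot,0)$ takes at least $n=\lceil\sqrt p\,\rceil$ values.

Suppose it is $\rho(0,\cdot)$. Form a matrix $M'$ with rows $X$ and columns $\mathbb Z_p\times Y$ by

$$M'\big(x,(r',y)\big)=M_{0,r'}(x,y).$$

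We claim that $M'\in\mathcal M(L,\{j\})$. Take any maps $x(a_L)$ and $(r'(a_j),y(a_j))$, and any sign tables. Since $j\in R$, the expression $(-r'(a_j))\cdot y(a_j)$ is a valid table on $R$. Apply the template $\Psi$ to these tables. Then recode $a_i$ as $a_i$ with frame $0$, and $a_j$ as $a_j$ with frame $r'(a_j)$. The result belongs to $\mathcal G$ and is exactly the group (6) for $M'$. This proves the claim.

The set $L\cup\{j\}$ lies in no member of $\mathcal C$, because $L$ is maximal and $j\notin L$. So Lemma 2 applies to $M'$, with an exponent $v$ that does not depend on $p$.

Choose $n$ frames $r'$ with distinct values of $\rho(0,r')$. Keep the $n|Q|$ columns $(r',y)$ with these frames and with $y\in\{0\}\times Q$. By (7), the rows $\{f\}\times P$ of $\lambda M'$ on these columns determine the $n$ bits $f(\rho(0,r'))$. As $f$ ranges over $F$, these bits take all $2^n$ patterns. Therefore

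$$2^n\le(n|Q|)^{v|P|}.$$

If instead $\rho(\cdot,0)$ takes at least $n$ values, apply the same argument to the matrix $(y,(r,x))\mapsto M_{r,0}(x,y)$, which lies in $\mathcal M(R,\{i\})$. It gives $2^n\le(n|P|)^{v'|Q|}$, with $v'$ independent of $p$.

Both inequalities fail when $p$ is large. Hence $\mathcal G$ breaks symmetry. ∎
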